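\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\Cs}{C_{\mathrm{sum}}}

\begin{document}
\sloppy

\title{Symmetric Two-User Gaussian Interference Channel with a Common Message: Exact Sum Capacity in Regimes Where Cooperation Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real symmetric two-user Gaussian interference channel with cross gain $c>0$, power $P$, unit noise variance, and a common message that both transmitters know and both receivers decode. We determine the sum capacity in closed form in three regimes: at every power when $c\le 0.16$; when $c(1+c)(1+c^2P)\le 1$; and when $(1-c^2)(1+(1+c)^2P)\le 2c$. In all three, it is optimal to superpose Gaussian private codewords on a coherently transmitted Gaussian common codeword, with a power split that we give explicitly. The earlier result of Geng and Liu covers only parameters for which the optimal split gives no power to the common message. We also show that the third regime is exactly the set on which the common message alone achieves the sum capacity, and that the closed form fails at high power when $0.2956\le c<1$.
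\end{abstract}

\section{Introduction}\label{sec:intro}

Few exact capacity results are available for the two-user Gaussian interference channel with weak interference. Without a common message, the capacity region is known to within one bit \cite{Etkin08}. Treating interference as noise achieves the sum capacity in the noisy interference regime \cite{Sreekanth09,Shang09,Motahari09}, which for the symmetric channel with cross gain $c$ and power $P$ is $c(1+c^2P)\le 1/2$. Tan and Jafar \cite{TanJafar26} recently enlarged this regime to $c^2(1+c^2P)(2+c^2P)\le 1$. With a common message, the capacity region is known under strong interference \cite{Maric05}, and to within one bit in general \cite{Vaze14}. Geng and Liu \cite{GengLiu14} found the exact sum capacity of the symmetric channel in a low interference regime, where the common message turns out to be useless. The hypothesis of their main theorem is equivalent to $(1+c)^2(1+c^2P)\le 2$ (see Section~\ref{sec:rate}), so it requires $P<1/c^2$.

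In this paper, we determine the sum capacity in regimes where the common message is useful. We prove that
\begin{equation}\label{eq:intro}
\Cs=\max_{0\le Q\le P}\frac12\log\frac{\bigl(1+(1+c)^2P-2cQ\bigr)\bigl(1+(1+c^2)Q\bigr)}{(1+c^2Q)^2}
\end{equation}
for \emph{every} $P$ when $0<c\le 0.16$. We also prove \eqref{eq:intro} when $c(1+c)(1+c^2P)\le 1$, a set that contains the whole noisy interference regime, and whenever the maximum is attained at $Q=0$. To our knowledge, these are the first exact sum capacity results for this channel with $c<1$ in which the optimal scheme sends the common message at a positive rate. Some restriction on the parameters is necessary, because \eqref{eq:intro} is false for $0.2956\le c<1$ and large $P$.

The converse starts from the same combination of Fano inequalities as \cite{GengLiu14} and reduces the problem to an entropy inequality for independent vectors. At moderate power, this inequality follows from the path method of \cite{TanJafar26}. The resulting bound is not tight at high power for any $c>0$. For the result at all powers, we combine a genie of the type used in \cite{Etkin08,Sreekanth09,Shang09,Motahari09} with a new auxiliary variable, obtained by resampling the interference from a posterior distribution (Lemma~\ref{lem:resample}). This step, and the factor $4$ that appears in it, were suggested by a lower bound on mutual information due to Haussler and Opper \cite{Haussler97}.

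\subsection{Organization}

Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:upper} turns any suitable entropy inequality into an upper bound on the sum capacity. Section~\ref{sec:tight} gives the lower bound, states the main result (Theorem~\ref{thm:main}), and proves it. Section~\ref{sec:rate} identifies when it is optimal to send only private messages or only the common message, and shows that \eqref{eq:intro} can fail. Section~\ref{sec:conclusion} summarizes what remains open.

\section{System Model}\label{sec:model}

Over a block of $n$ channel uses, the outputs are
\begin{align}
Y_1&=X_1+cX_2+Z_1,\\
Y_2&=X_2+cX_1+Z_2,
\end{align}
where all signals are row vectors in $\mathbb{R}^n$, and $Z_1,Z_2$ are standard Gaussian and independent of the inputs. We take $c>0$ and $P>0$. A negative $c$ is reduced to this case by changing the signs of $X_2$ and $Y_2$.

The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. For $i=1,2$, the input $X_i$ is a function of $(W_0,W_i)$ with $\E\|X_i\|^2\le nP$, and receiver $i$ decodes $(W_0,W_i)$. The sum capacity $\Cs$ is the supremum of $R_0+R_1+R_2$ over rates achievable with vanishing average error probability. Logarithms are natural.

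For $Q\ge0$, which will be the power of a private codeword, define
\begin{equation}
A(Q):=1+(1+c^2)Q,\qquad B(Q):=1+c^2Q,\qquad V(Q):=1+(1+c)^2P-2cQ,
\end{equation}
and
\begin{equation}\label{eq:lambda}
\lambda(Q):=\frac{d}{dQ}\log\frac{A(Q)}{B(Q)^2}=\frac{1+c^2}{A(Q)}-\frac{2c^2}{B(Q)}=\frac{1-c^2-c^2(1+c^2)Q}{A(Q)B(Q)}.
\end{equation}
We call a random vector or matrix \emph{admissible} if it has zero mean and takes finitely many values.

\section{Upper Bound for the Sum Capacity}\label{sec:upper}

In this section, we reduce the converse to an inequality that involves neither the common message nor a power constraint. Let $S_1:=cX_1+Z_2$ and $S_2:=cX_2+Z_1$. For independent $X_1,X_2$, put
\begin{equation}\label{eq:Phi}
\Phi(X_1,X_2):=h(Y_1)+h(Y_2)-2h(S_1)-2h(S_2)+n\log 2\pi e .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\mu,\nu$ be real numbers such that, for all $n$ and all independent admissible $X_1,X_2\in\mathbb{R}^n$,
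\begin{equation}\label{eq:hyp}
\Phi(X_1,X_2)\le n\nu+\frac{\mu}{2}\left(\E\|X_1\|^2+\E\|X_2\|^2\right).
\end{equation}
Then
\begin{equation}\label{eq:upper}
\Cs\le\frac12\max_{0\le \bar Q\le P}\left[\log V(\bar Q)+\mu\bar Q+\nu\right].
\end{equation}
\end{theorem}

\begin{IEEEproof}
Consider a sequence of codes with vanishing error probability. As in \cite{GengLiu14}, we bound $R_0$ by the average of the two Fano bounds available for it:
\begin{align}
n(R_0+R_1+R_2)-o(n)&\le\frac12\sum_{i=1}^2I(W_0;Y_i)+\sum_{i=1}^2I(X_i;Y_i|W_0)\nonumber\\
&=\frac12\sum_{i=1}^2h(Y_i)+\frac12\sum_{i=1}^2\bigl[h(Y_i|W_0)-2h(S_i|W_0)\bigr].\label{eq:fano}
\end{align}
The equality holds because $X_1$ and $X_2$ are independent given $W_0$.

Let $m_i:=\E[X_i|W_0]$ and $\bar Q:=\frac1{2n}\sum_i\E\|X_i-m_i\|^2\in[0,P]$. Conditional independence also gives
\[
\E\langle X_1,X_2\rangle=\E\langle m_1,m_2\rangle\le\tfrac12\left(\E\|m_1\|^2+\E\|m_2\|^2\right)\le n(P-\bar Q).
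\]
Hence $\E\|Y_i\|^2\le nV(\bar Q)$ and $h(Y_i)\le\frac n2\log 2\pi eV(\bar Q)$.

For each value of $W_0$, the vectors $X_i-m_i$ are independent and admissible, and translations do not change entropies. We apply \eqref{eq:hyp} to these vectors and average over $W_0$. The last sum in \eqref{eq:fano} is then at most $n(\nu+\mu\bar Q-\log2\pi e)$, and \eqref{eq:upper} follows.
\end{IEEEproof}

\section{Tightness of the Upper Bound}\label{sec:tight}

In this section, we compare Theorem~\ref{thm:upper} with the superposition scheme of \cite{GengLiu14}. Both transmitters send the same Gaussian codeword of power $P-Q$ for $W_0$, and each adds its own Gaussian codeword of power $Q$. Each receiver decodes and removes the common codeword, and then decodes its private codeword with the interference regarded as noise.

\begin{lemma}\label{lem:inner}
For $0\le Q\le P$, this scheme achieves the sum rate
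\begin{equation}\label{eq:inner}
R(Q):=\frac12\log\frac{V(Q)A(Q)}{B(Q)^2}.
\end{equation}
The unique maximizer of $R$ on $[0,P]$ is
\begin{equation}\label{eq:Qstar}
Q^\star=\min\left\{P,\ \max\left\{0,\ \frac{(1-c^2)V(0)-2c}{c^2(1+c^2)V(0)+2c(2+c^2)}\right\}\right\}.
\end{equation}
Moreover, $Q^\star=0$ if and only if $(1-c^2)V(0)\le 2c$, and $Q^\star=P$ if and only if $(1+c)^2B(P)\le2$.
\end{lemma}

\begin{IEEEproof}
Since $V(Q)=A(Q)+(1+c)^2(P-Q)$, the two decoding steps support $R_0=\frac12\log(V/A)$ and $R_1=R_2=\frac12\log(A/B)$. By \eqref{eq:lambda},
\begin{equation}\label{eq:Rprime}
2R'(Q)=\lambda(Q)-\frac{2c}{V(Q)}=\frac{(1-c^2)V(0)-2c-\bigl[c^2(1+c^2)V(0)+2c(2+c^2)\bigr]Q}{A(Q)B(Q)V(Q)}.
\end{equation}
The numerator is strictly decreasing in $Q$, which gives \eqref{eq:Qstar} and the criterion for $Q^\star=0$. Since $V(P)=A(P)$, the condition $R'(P)\ge0$ reads $1-c^2-c^2(1+c^2)P\ge2cB(P)$. This is the same as $(1+c)^2B(P)\le2$.
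\end{IEEEproof}

Our main result is the following.

\begin{theorem}\label{thm:main}
We have $\Cs=R(Q^\star)$ if at least one of the following conditions holds:
\begin{align}
c&\le0.16\quad\text{(with $P$ arbitrary)},\label{eq:condA}\\
c(1+c)(1+c^2P)&\le1,\label{eq:condB}\\
(1-c^2)\bigl(1+(1+c)^2P\bigr)&\le2c.\label{eq:condC}
\end{align}
\end{theorem}

For comparison, \cite{GengLiu14} covers $P\le65.28\ldots$ at $c=0.1$, where Theorem~\ref{thm:main} covers every $P$. At $c=0.3$, the range grows from $P\le2.03\ldots$ to $P\le17.37\ldots$. Condition \eqref{eq:condC} includes the strong interference case $c\ge1$, which is known \cite{Maric05}. Letting $P$ grow in \eqref{eq:Qstar} gives the high power behavior.

\begin{corollary}\label{cor:high}
For fixed $0<c\le0.16$ and $P\to\infty$,
\[
Q^\star\to\frac{1-c^2}{c^2(1+c^2)},\qquad \Cs=\frac12\log P+\log\frac{(1+c)(1+c^2)}{2c}+o(1).
\]
\end{corollary}

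\begin{IEEEproof}
The limit of $Q^\star$ is immediate from \eqref{eq:Qstar}. At this limit, $A=1/c^2$ and $B=2/(1+c^2)$. Substitute these values in \eqref{eq:inner}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

We first collect some facts about Gaussian observations (Lemma~\ref{lem:obs}). We then bound the divergence of a channel output from the Gaussian law in two ways. Lemma~\ref{lem:path} serves condition \eqref{eq:condB}, and Lemmas~\ref{lem:genie} and~\ref{lem:resample} serve condition \eqref{eq:condA}.

For a random array $U$ with $m$ entries, let
\[
D(U):=\tfrac12\E\|U\|^2+\tfrac m2\log2\pi-h(U)
\]
be its relative entropy with respect to the standard Gaussian law, and let $D(U|T):=D(U)+I(U;T)$. Then $D(U,U')=D(U)+D(U'|U)$, and $D$ is invariant under orthogonal maps. A law with mean $u$ has divergence at least $\frac12\|u\|^2$, so
\begin{equation}\label{eq:mean}
D(U|T)\ge\tfrac12\E\bigl\|\E[U|T]\bigr\|^2 .
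\end{equation}

Let $X$ be an admissible matrix with $n$ columns. Let $\mH$ be a constant matrix with $\mM:=\mH^\top\mH\prec\mI$, and let $Z$ be standard Gaussian and independent of $X$. We call
\[
O=\mH X+(\mI-\mH\mH^\top)^{1/2}Z
\]
an \emph{observation of $X$ at level $\mM$}, and we define
\[
v(O):=(\mI-\mM)^{-1}\bigl(\E[X|O]-\mH^\top O\bigr).
\]
As in \cite{TanJafar26}, the \emph{reference law} is obtained by replacing $X$ with a standard Gaussian matrix and keeping all noises. Under the reference law, $O$ is standard Gaussian.

Suppose that $\Lambda=\mA X+N$, where $(N,Z)$ is centered Gaussian with i.i.d.\ columns and is independent of $X$. We say that $\Lambda$ is \emph{orthogonal} to $O$ if the two are uncorrelated under the reference law.

The next lemma is a version of standard properties of the F\"ollmer drift; see, e.g., \cite{Lehec13}.

\begin{lemma}\label{lem:obs}
\begin{enumerate}
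\item If $\Lambda=\mA X+N$ is orthogonal to $O$, then $\E[\Lambda|O]=\mA\,v(O)$.
\item Let $O'=\mC O+(\mI-\mC\mC^\top)^{1/2}Z'$, where $\mC\mC^\top\preceq\mI$ and $Z'$ is an independent standard Gaussian. Then $O'$ is an observation with matrix $\mC\mH$, and $\E[v(O)|O']=v(O')$.
\item The quantities $\mathcal D(\mM):=D(O)$ and $\Gamma(\mM):=\frac12\E[v(O)v(O)^\top]$ depend on $\mH$ only through $\mM$, and they are continuous in $\mM$. If $\mM\succ0$, then $\nabla\mathcal D(\mM)=\Gamma(\mM)$, and $\Gamma(\mM')\preceq\Gamma(\mM)$ whenever $0\preceq\mM'\preceq\mM$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $\Xi:=(\mI-\mM)^{-1}(X-\mH^\top O)$, so that $v(O)=\E[\Xi|O]$.

1) Orthogonality says that a column of $N$ and the corresponding column of $O-\mH X$ have cross-covariance $-\mA\mH^\top$. Gaussian regression gives
\[
\E[\Lambda|X,O]=\mA X-\mA\mH^\top(\mI-\mH\mH^\top)^{-1}(O-\mH X)=\mA\,\Xi .
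\]
Now take the conditional expectation given $O$.

2) The noise in $O'$ has column covariance $\mI-\mC\mH\mH^\top\mC^\top$, so $O'$ is an observation. The coefficient of $X$ in $\Xi$ is $\mI$, and $\Xi$ is orthogonal to $O$ and hence to $O'$. By part 1, $\E[\Xi|O']=v(O')$. Since $Z'$ is independent of $(X,O)$, we also have $\E[\Xi|O']=\E[v(O)|O']$.

3) Let $\Sigma:=\E[XX^\top]$, let $\mK:=(\mI-\mM)^{-1}-\mI$, and let $\mE$ be the expectation of $(X-\E[X|O])(X-\E[X|O])^\top$. For inference about $X$, the observation $O$ is equivalent to $\mK^{1/2}X+Z$. Thus $I(X;O)$ and $\mE$ are functions of $\mK$, and they are continuous because $X$ has finite support. From the definition of $D$,
\begin{equation}\label{eq:Dformula}
\mathcal D(\mM)=\tfrac12\tr(\mM\Sigma)-\tfrac n2\tr\mM-\tfrac n2\log\det(\mI-\mM)-I(X;O).
\end{equation}
We have $\E[\Xi\Xi^\top]=\Sigma+n(\mI-\mM)^{-1}\mM$ and $\Xi-v(O)=(\mI-\mM)^{-1}(X-\E[X|O])$. Therefore
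\begin{equation}\label{eq:Gformula}
2\Gamma(\mM)=\Sigma+n(\mI-\mM)^{-1}\mM-(\mI-\mM)^{-1}\mE(\mI-\mM)^{-1}.
\end{equation}
The I-MMSE identity \cite{Guo05,Palomar06} states that $dI(X;O)=\frac12\tr(\mE\,d\mK)$ for $\mK\succ0$. Here $d\mK=(\mI-\mM)^{-1}d\mM\,(\mI-\mM)^{-1}$, so the gradient of \eqref{eq:Dformula} is the matrix $\Gamma(\mM)$ in \eqref{eq:Gformula}. For monotonicity, apply part 2 with $\mH=\mM^{1/2}$ and $\mC=(\mM')^{1/2}\mM^{-1/2}$, and use Jensen's inequality.
\end{IEEEproof}

For an admissible vector $\xi$ and $0\le t<1$, we write $\xi_t$ for the observation $\sqrt t\,\xi+\sqrt{1-t}\,Z$. We write $v_t$ for the corresponding function $v$, and $d_\xi(t):=D(\xi_t)$. By Lemma~\ref{lem:obs},
\begin{equation}\label{eq:profile}
d_\xi(0)=d_\xi'(0)=0,\qquad d_\xi'(t)=\tfrac12\E\|v_t(\xi_t)\|^2,\qquad d_\xi\text{ is convex and nondecreasing}.
\end{equation}
Note also that $\E v_t(\xi_t)=0$.

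In the next two lemmas, $\xi$ and $\eta$ are independent admissible vectors,
\begin{equation}\label{eq:standing}
q>0,\qquad 0<r<p,\qquad p+q/r\le1,
\end{equation}
and
\[
Y=\sqrt p\,\xi+\sqrt q\,\eta+\sqrt{1-p-q}\,Z .
\]
The first lemma is the entropy comparison obtained by Tan and Jafar in \cite[Sec.~III]{TanJafar26}, written for inputs of arbitrary power. We prove it with a continuous version of their path.

\begin{lemma}\label{lem:path}
Under \eqref{eq:standing},
\[
D(Y)\ge\frac pr\,d_\xi(r)-\frac q{p-r}\,d_\eta(r).
\]
\end{lemma}

\begin{IEEEproof}
Let $X$ have rows $\xi$ and $\eta$. Then $Y$ is an observation of $X$ at level $\mM_1:=(\sqrt p,\sqrt q)^\top(\sqrt p,\sqrt q)$. Put $\mM_t:=t\mM_1+(1-t)\diag(r,0)$. The condition $p+q/r\le1$ is equivalent to $\mM_1\preceq\diag(1,r)$. So for $0<t<1$ we have $\mM_t\succ0$ and
\begin{equation}\label{eq:sandwich}
\diag\bigl((1-t)r,\,0\bigr)\preceq\mM_t\preceq\diag\bigl(t+(1-t)r,\,tr\bigr)\prec\mI .
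\end{equation}
At a diagonal level, the two rows of $v$ are independent and centered, so $\Gamma(\diag(s,s'))=\diag(d_\xi'(s),d_\eta'(s'))$. Furthermore,
\[
\frac{d\mM_t}{dt}=\ell\ell^\top-\frac{qr}{p-r}\diag(0,1),\qquad \ell:=\left(\sqrt{p-r},\ \sqrt{\tfrac{pq}{p-r}}\right)^{\!\top}.
\]
We use the left inequality of \eqref{eq:sandwich} for the first term and the right inequality for the second. Lemma~\ref{lem:obs} then gives
\[
\frac d{dt}\mathcal D(\mM_t)\ge(p-r)\,d_\xi'\bigl((1-t)r\bigr)-\frac{qr}{p-r}\,d_\eta'(tr).
\]
Integrate over $t$, using $\mathcal D(\mM_0)=d_\xi(r)$ and $\mathcal D(\mM_1)=D(Y)$.
\end{IEEEproof}

The second lemma is a genie bound with a free auxiliary variable $T$. In its proof, $U$ plays the role of the usual genie signal.

\begin{lemma}\label{lem:genie}
Assume \eqref{eq:standing}. Let $k>q$ be such that $z:=r+k-q<1$, and put $x:=p-pq/k$. For any $T$ jointly distributed with $\eta_z$,
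\begin{equation}\label{eq:genie}
D(Y)\ge d_\xi(x)+(p-x)d_\xi'(x)+d_\eta(r)-d_\eta(z)+\frac k{2z}\E\bigl\|\E[\eta_z|T]\bigr\|^2-I(\eta_z;T).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that $I(\eta_z;T)<\infty$. Take $(\eta_z,T)$, $\xi$, $N$ and $Z'$ independent, with $N$ and $Z'$ standard Gaussian. Let $\delta:=k-q$, so that $z=r+\delta$, and define
\[
S:=\sqrt{r/z}\,\eta_z+\sqrt{\delta/z}\,N,\qquad G:=\sqrt{\delta/z}\,\eta_z-\sqrt{r/z}\,N .
\]
Then $S$ has the law of $\eta_r$, and $D(S,G)=D(\eta_z,N)=d_\eta(z)$. We can realize $Y$ as
\[
Y=\sqrt p\,\xi+\sqrt{q/r}\,S+\sqrt{1-p-q/r}\,Z' .
\]
Since $G-S-Y$ is a Markov chain,
\begin{equation}\label{eq:g1}
D(G|Y)\le D(G|S)=d_\eta(z)-d_\eta(r).
\end{equation}

Now rotate $(Y,G)$ into
\[
U:=\sqrt{\delta/k}\,Y-\sqrt{q/k}\,G,\qquad L:=\sqrt{q/k}\,Y+\sqrt{\delta/k}\,G .
\]
The coefficient of $\eta_z$ is $\sqrt{q/z}$ in $Y$. It is therefore $0$ in $U$ and $\sqrt{k/z}$ in $L$. Thus $U$ and $L_0:=L-\sqrt{k/z}\,\eta_z$ are linear functions of $(\xi,N,Z')$, in which $\xi$ has coefficients $\sqrt x$ and $\sqrt{p-x}$, respectively.

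Under the reference law, $(Y,G)$ is standard Gaussian, and so is $(U,L)$. Hence $U$ is an observation of $\xi$ at level $x$, and $L_0$ is orthogonal to $U$. By Lemma~\ref{lem:obs} and independence,
\[
\E[L|U,T]=\sqrt{p-x}\;v_x(U)+\sqrt{k/z}\;\E[\eta_z|T].
\]
The two terms on the right are independent and centered. Also, $I(L;T|U)\le I(\xi,N,Z',\eta_z;T)=I(\eta_z;T)$. So \eqref{eq:mean} and \eqref{eq:profile} give
\begin{equation}\label{eq:g2}
D(L|U)=D(L|U,T)-I(L;T|U)\ge(p-x)d_\xi'(x)+\frac k{2z}\E\bigl\|\E[\eta_z|T]\bigr\|^2-I(\eta_z;T).
\end{equation}
Finally, $D(Y)+D(G|Y)=D(U,L)=d_\xi(x)+D(L|U)$. Substituting \eqref{eq:g1} and \eqref{eq:g2} proves \eqref{eq:genie}.
\end{IEEEproof}

It remains to choose $T$. We split $\eta_z$ into two observations that are independent under the reference law, keep the first, and resample the second given the first. The proof introduces a correlation $\epsilon$ that we cannot evaluate. It enters the last two terms of \eqref{eq:genie} with opposite signs, and the level of the first observation is chosen so that it cancels.

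\begin{lemma}\label{lem:resample}
Let $\eta$ be admissible. Suppose that $0<(5+\sqrt{21})k\le z<1$ and $z-4k\le r\le z$. Then there is a $T$, jointly distributed with $\eta_z$, such that
\begin{equation}\label{eq:resample}
\frac k{2z}\E\bigl\|\E[\eta_z|T]\bigr\|^2-I(\eta_z;T)\ge d_\eta(r)-(r-k)\,d_\eta'(z).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $d:=d_\eta$, and put $y:=4k$, $w:=z-y$ and $\sigma:=w/z$. Then $y\le w\le r\le z$. With an independent standard Gaussian $N$, let
\[
J:=\sqrt{y/z}\,\eta_z+\sqrt\sigma\,N,\qquad J':=\sqrt\sigma\,\eta_z-\sqrt{y/z}\,N .
\]
These are mutually orthogonal observations of $\eta$ at levels $y$ and $w$, and $D(J,J')=d(z)$. Draw $T$ from the conditional law of $J'$ given $J$, conditionally independently of $(\eta_z,N)$ given $J$. Then $(J,T)$ has the law of $(J,J')$, and so
\begin{equation}\label{eq:IJT}
I(J;T)=d(z)-d(y)-d(w).
\end{equation}

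Define
\[
a:=v_w(T),\qquad b:=v_z(\eta_z),\qquad \epsilon:=\E\langle a,a-b\rangle .
\]
By \eqref{eq:profile}, $\E\|a\|^2=2d'(w)$ and $\E\|b\|^2=2d'(z)$. Lemma~\ref{lem:obs} gives
\begin{equation}\label{eq:three}
\E[J|T]=\sqrt y\,a,\qquad \E[b|J]=v_y(J),\qquad \E[N|J]=\sqrt\sigma\bigl(J-\sqrt y\,v_y(J)\bigr).
\end{equation}
For the last identity, note that $N-\sqrt\sigma J$ is orthogonal to $J$, and that $\eta$ has coefficient $-\sqrt{\sigma y}$ in it.

The first identity in \eqref{eq:three} gives $\E\langle a,J\rangle=\sqrt y\,\E\|a\|^2$. The second, with conditional independence given $J$, gives $\E\langle a,b\rangle=\E\langle a,v_y(J)\rangle$. The third then yields
\begin{equation}\label{eq:aN}
\E\langle a,N\rangle=\sqrt{\sigma y}\;\epsilon .
\end{equation}

We now bound the first term of \eqref{eq:resample}. Since $\sqrt{y/z}\,\eta_z=J-\sqrt\sigma N$, we have $\E\langle a,\eta_z\rangle/\sqrt z=\E\|a\|^2-\sigma\epsilon$. Apply $\|u\|^2\ge2\langle a,u\rangle-\|a\|^2$ to $u=\E[\eta_z|T]/\sqrt z$. As $a$ is a function of $T$, this gives
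\begin{equation}\label{eq:first}
\frac k{2z}\E\bigl\|\E[\eta_z|T]\bigr\|^2\ge k\,d'(w)-k\sigma\epsilon .
\end{equation}

Next we bound the mutual information. By construction,
\[
I(J;T)=I(\eta_z,N;T)=I(\eta_z;T)+I(N;T|\eta_z).
\]
Since $N$ is standard Gaussian and independent of $\eta_z$, the last term equals $D(N|\eta_z,T)$. The vector $\sqrt{k\sigma}\,(a-b)$ is a function of $(\eta_z,T)$. Hence \eqref{eq:mean} and the same quadratic inequality give
\[
I(J;T)-I(\eta_z;T)\ge\sqrt{k\sigma}\;\E\langle N,a-b\rangle-\frac{k\sigma}2\,\E\|a-b\|^2 .
\]
Here $\E\langle N,b\rangle=0$ and $\E\|a-b\|^2=2\epsilon+2d'(z)-2d'(w)$. By \eqref{eq:aN} and $y=4k$,
\begin{equation}\label{eq:second}
I(J;T)-I(\eta_z;T)\ge k\sigma\epsilon-k\sigma\bigl(d'(z)-d'(w)\bigr).
\end{equation}

When we add \eqref{eq:first} and \eqref{eq:second}, the terms in $\epsilon$ cancel. By \eqref{eq:IJT}, the left side of \eqref{eq:resample} is at least
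\begin{equation}\label{eq:mid}
k\,d'(w)-k\sigma\bigl(d'(z)-d'(w)\bigr)-d(z)+d(w)+d(y).
\end{equation}
Convexity of $d$ gives
\[
d(z)-d(w)\le y\,d'(z),\qquad d(r)-d(y)\le(w-y)d'(w)+(r-w)d'(z).
\]
Therefore \eqref{eq:mid} is at least
\[
d(r)-(r-k)d'(z)+(w-y-k-k\sigma)\bigl(d'(z)-d'(w)\bigr).
\]
Finally, $d'(z)\ge d'(w)$, and $w-y-k-k\sigma=(z^2-10kz+4k^2)/z$ is nonnegative because $z\ge(5+\sqrt{21})k$.
\end{IEEEproof}

We can now prove the theorem. By Lemma~\ref{lem:inner}, it suffices to show that $\Cs\le R(Q^\star)$. Throughout, $X_1$ and $X_2$ are independent and admissible.

\emph{Step 1: the case $Q^\star=0$.} This is condition \eqref{eq:condC}. From \eqref{eq:Phi},
\[
\Phi=\sum_{i=1}^2\bigl[I(X_i;Y_i)-I(X_i;S_i)\bigr]\le\sum_{i=1}^2\bigl[I(X_i;X_i+Z)-I(X_i;cX_i+Z)\bigr].
\]
For $c\ge1$, the right side is nonpositive. For $c<1$, the $i$th term is half the integral over $\gamma\in[c^2,1]$ of the minimum mean-square error in estimating $X_i$ from $\sqrt\gamma X_i+Z$ \cite{Guo05}. It is therefore at most $\frac12(1-c^2)\E\|X_i\|^2$.

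So \eqref{eq:hyp} holds with $\nu=0$ and $\mu=\max\{1-c^2,0\}$. We have $\log V(\bar Q)\le\log V(0)-2c\bar Q/V(0)$, and $\mu\le2c/V(0)$ by \eqref{eq:condC}. Theorem~\ref{thm:upper} gives $\Cs\le\frac12\log V(0)=R(0)$.

\emph{Step 2: reduction for $Q^\star>0$.} From now on, let $Q:=Q^\star>0$, and evaluate $A,B,V,\lambda$ at $Q$ unless an argument is shown. Then $c<1$ and $R'(Q)\ge0$, so
\begin{equation}\label{eq:kkt}
\lambda\ge2c/V>0 .
\end{equation}
Define
\[
\xi:=\frac{X_1}{\sqrt Q},\qquad \eta:=\frac{X_2}{\sqrt Q},\qquad p:=\frac QA,\qquad q:=c^2p,\qquad r:=\frac{c^2Q}B,\qquad d:=d_\xi+d_\eta .
\]
Then $p+q/r=1$ and $p+q-2r=Q\lambda>0$. In particular, $r<(p+q)/2<p$, so \eqref{eq:standing} holds.

The vector $Y_1/\sqrt A$ is the $Y$ of Lemmas~\ref{lem:path} and~\ref{lem:genie}, and $Y_2/\sqrt A$ is the same with $\xi$ and $\eta$ exchanged. The vectors $S_1/\sqrt B$ and $S_2/\sqrt B$ have the laws of $\xi_r$ and $\eta_r$. Expressing the four entropies in \eqref{eq:Phi} through $D$, we obtain the identity
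\begin{equation}\label{eq:identity}
\Phi=n\log\frac A{B^2}+\lambda\left(\frac{\E\|X_1\|^2+\E\|X_2\|^2}2-nQ\right)-\Delta,
\end{equation}
where
\[
\Delta:=D(Y_1/\sqrt A)+D(Y_2/\sqrt A)-2d(r).
\]

Suppose that $\Delta\ge0$ for all $n$ and all such inputs. Then \eqref{eq:hyp} holds with $\mu=\lambda$ and $\nu=\log(A/B^2)-\lambda Q$. By concavity of $\log V(\cdot)$ and \eqref{eq:Rprime}, every $\bar Q\in[0,P]$ satisfies
\[
\log V(\bar Q)+\mu\bar Q+\nu\le2R(Q)+2R'(Q)(\bar Q-Q)\le2R(Q).
\]
The last step holds because $Q$ maximizes $R$ on $[0,P]$. Theorem~\ref{thm:upper} then gives $\Cs\le R(Q)$. It remains to prove that $\Delta\ge0$.

\emph{Step 3: condition \eqref{eq:condB}.} Let $\theta:=r/p=c^2A/B=1+c^2-1/B$. Applying Lemma~\ref{lem:path} at both receivers gives
\begin{equation}\label{eq:theta}
\Delta\ge\left(\frac1\theta-\frac{c^2}{1-\theta}-2\right)d(r).
\end{equation}
If $\theta\le(1-c^2)/2$, then $1/\theta\ge2+2c^2$ and $c^2/(1-\theta)\le2c^2$, so $\Delta\ge0$.

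Suppose instead that $\theta>(1-c^2)/2$. Then $1/B<(1+3c^2)/2$, and \eqref{eq:condB} yields
\[
0\le\frac{P-Q}A=\frac{B(P)/B-1}\theta\le\frac{(1+3c^2)B(P)-2}{1-c^2}\le\frac{1-c}{c(1+c)^2}.
\]
Hence $V/A=1+(1+c)^2(P-Q)/A\le1/c$. By \eqref{eq:kkt},
\[
1+c^2-2\theta=A\lambda\ge2cA/V\ge2c^2,
\]
which contradicts $\theta>(1-c^2)/2$.

\emph{Step 4: condition \eqref{eq:condA}.} As $P\to\infty$, we have $\theta\to(1+c^2)/2$, and the coefficient in \eqref{eq:theta} becomes negative. We therefore use Lemmas~\ref{lem:genie} and~\ref{lem:resample}. Put $\bar r:=(p+q)/2$. Since $r<\bar r<p$, condition \eqref{eq:standing} also holds with $\bar r$ in place of $r$. Choose
\[
k:=\frac9{160}\,p,\qquad z:=\bar r+k-q,\qquad x:=p-\frac{pq}k .
\]
Since $c^2\le0.0256$, we have $k>q$ and
\begin{align*}
\frac zk&=1+\frac{80}9(1-c^2)>9.66>5+\sqrt{21},\\
\frac{x-z}p&=\frac{71}{160}-\frac{311}{18}c^2>0.4437-0.4424>0 .
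\end{align*}
Thus $z<x<p<1$. Also, $z-4k\le\bar r\le z$. So both lemmas apply with $\bar r$ in place of $r$.

Since $z<x<p$, convexity gives $d_\xi(x)+(p-x)d_\xi'(x)\ge d_\xi(z)+(p-z)d_\xi'(z)$. Moreover, $p-z=\bar r-k$. Substituting \eqref{eq:resample} in \eqref{eq:genie}, we get
\[
D(Y_1/\sqrt A)\ge2d_\eta(\bar r)+\bigl[d_\xi(z)-d_\eta(z)\bigr]+(p-z)\bigl[d_\xi'(z)-d_\eta'(z)\bigr].
\]
The same bound holds for $Y_2/\sqrt A$ with $\xi$ and $\eta$ exchanged. The bracketed terms cancel when the two bounds are added, and hence
\[
\Delta\ge2d(\bar r)-2d(r)\ge0 .
\]
This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Optimal Common Message Rate}\label{sec:rate}

In the regimes of Theorem~\ref{thm:main}, the sum capacity is achieved with $R_0=\frac12\log\bigl(V(Q^\star)/A(Q^\star)\bigr)$. This rate is positive exactly when $(1+c)^2(1+c^2P)>2$. In this section, we show that the two extreme power splits can be characterized for all parameters.

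\begin{theorem}\label{thm:extreme}
For all $c>0$ and $P>0$:
\begin{enumerate}
\item $\Cs=\log\bigl(1+\frac P{1+c^2P}\bigr)$ if and only if $(1+c)^2(1+c^2P)\le2$.
\item $\Cs=\frac12\log\bigl(1+(1+c)^2P\bigr)$ if and only if $(1-c^2)\bigl(1+(1+c)^2P\bigr)\le2c$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The two rates are $R(P)$ and $R(0)$. By Lemma~\ref{lem:inner}, the two conditions say that $Q^\star=P$ and $Q^\star=0$, respectively. If a condition fails, then $R(Q^\star)$ is strictly larger than the corresponding rate.

The second condition is \eqref{eq:condC}. The first forces $c<1$ and gives $c(1+c)B(P)\le2c/(1+c)<1$, which implies \eqref{eq:condB}. In both cases, Theorem~\ref{thm:main} gives $\Cs=R(Q^\star)$.
\end{IEEEproof}

In the noisy interference regime, $R(P)$ is the sum capacity without a common message \cite{Sreekanth09,Shang09,Motahari09}. This regime satisfies \eqref{eq:condB}. Within it, the common message strictly increases the sum capacity if and only if $(1+c)^2(1+c^2P)>2$, and the increase is exactly $R(Q^\star)-R(P)$.

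The sufficiency in part 1 is implicit in \cite[Theorem~3 and Lemma~7]{GengLiu14}, although the explicit region stated there is smaller. With $B:=1+c^2P$, their theorem assumes that there are $a,b\ge0$ with
\[
ab=cB,\qquad a^2+b^2\le1,\qquad B-1+b^2\le\sqrt{(1-a^2-b^2)(1-b^2)} .
\]
Given the first two conditions, the third is equivalent to $a^2+2Bb^2\le B(2-B+c^2B)$. The left side is at least $2\sqrt{2B}\,cB$, so $(\sqrt2-c\sqrt B)^2\ge B$. Since $c\sqrt B\le ab\le1/2$, this means that $(1+c)^2B\le2$.

Conversely, suppose that $(1+c)^2B\le2$, and take $b^2=c\sqrt{B/2}$ and $a^2=2Bb^2$. This choice attains the lower bound just used, and $a^2+b^2\le(2cB+c)/(1+c)\le1$. So the theorem of \cite{GengLiu14} applies exactly when $Q^\star=P$.

Lastly, we show that the constant $0.16$ in \eqref{eq:condA} cannot be raised to $0.2956$. The reason is that asymmetric private powers become preferable at high power. The same effect was observed in \cite{Mehanna10} for the channel without a common message.

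\begin{theorem}\label{thm:fail}
Let $c_1=0.29559\ldots$ be the real root of $c^3+c^2+3c=1$. If $c_1<c<1$, then $\Cs>R(Q^\star)$ for all sufficiently large $P$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:lambda}, $A(Q)/B(Q)^2$ is largest at $Q=(1-c^2)/(c^2(1+c^2))$. Hence
\[
R(Q^\star)\le\frac12\log V(0)+\frac12\log\frac{(1+c^2)^2}{4c^2}.
\]
Now let $P>1$ and $Q=\sqrt P$. Send a common codeword of power $P-Q$ over the whole block. Let transmitter $i$ add a private codeword of power $Q$ in the $i$th half of the block only. Each receiver decodes the common codeword against noise of variance $1+Q$ in one half and $1+c^2Q$ in the other. After that, it achieves $R_i=\frac14\log(1+Q)$. The sum rate is at least
\[
\frac12\log\bigl((1+c)^2(P-Q)\bigr)+\frac14\log\frac{1+Q}{1+c^2Q}=\frac12\log V(0)+\frac12\log\frac1c+o(1)
\]
as $P\to\infty$. This exceeds the previous bound for large $P$, because
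\[
4c-(1+c^2)^2=(1-c)(c^3+c^2+3c-1)>0 .
\]
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have shown that Gaussian superposition coding with a coherent common codeword achieves the sum capacity of the symmetric Gaussian interference channel with a common message under each of the conditions \eqref{eq:condA}--\eqref{eq:condC}. In particular, the sum capacity is determined at every power for cross gains up to $0.16$. We do not know whether the same formula holds at every power for $0.16<c\le c_1\approx0.2956$. For $c_1<c<1$ and large power it does not hold, and we have not determined the sum capacity there.

\end{document}
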